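# WHICH LAGS ALLOW ROOT-$n$ DIMENSION REDUCTION IN AN AUTOREGRESSION?

Claude

*Autonomous unpublished manuscript*

*Abstract:* For an autoregression with $d$ indices, Gaussian innovations, and a bounded nondegenerate link of Hölder smoothness $s>1$, we ask how the rate for estimating the central mean subspace depends on which lags are relevant. Let $r_d(A)$ be the largest number of times that one difference occurs among $d$ lags taken from a set $A$. With $p\ge 2\max A$ candidate lags, the rate $n^{-1/2+o(1)}$ is uniformly attainable near every $d$-dimensional subspace supported on $A$ if and only if $r_d(A)\le 4s$. Under strict inequality we construct an efficient estimator that does not use $A$, and a penalized version with the oracle property. Lags with distinct differences therefore allow any number of indices. The estimator is also efficient near almost every subspace when $(d-1)^2<8s(p-d)$.

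*Key words and phrases:* Central mean subspace, Golomb ruler, lag selection, minimum average variance estimation, nonlinear autoregression, oracle property.

## 1. Introduction

Consider a time series $Y_t$ and the vector $X_t=(Y_{t-1},\ldots,Y_{t-p})^T$ of its recent values. Dimension reduction looks for $d$ linear combinations of $X_t$ that determine $E(Y_t|X_t)$. Their span is the central mean subspace (CMS, Cook and Li (2002)). Lag selection removes the lags that enter none of them.

Root-$n$ results for the CMS usually limit $d$ or let the required smoothness grow with the dimension. Minimum average variance estimation (MAVE, Xia et al. (2002)) and the structure-adaptive method of Hristache et al. (2001) reach the parametric rate, up to logarithms, for $d\le3$. Dalalyan, Juditsky, and Spokoiny (2008) reach it for $d\le4$ with a twice differentiable link. Higher-order kernels admit more indices at the price of more derivatives (Ichimura and Lee (1991); Donkers and Schafgans (2008)). For time series, Park, Sriram, and Yin (2009) gave a consistent kernel estimator, Samadi and De Alwis (2023) proposed a Fourier method that involves the log-density gradient of $X_t$, and Tschernig and Yang (2000) studied nonparametric lag selection.

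Wang, Xu, and Zhu (2013) added a group bridge penalty to MAVE. They presented its applicability to time series as an advantage over inverse regression, and used it to select the lags of a nonlinear autoregression. Their theory assumes $d\le3$, with the oracle property for $d=1$, and the labels of the relevant predictors play no role in it. But the labels of lags can be added and subtracted. Does it matter *which* lags are relevant?

In this paper we show, for Gaussian innovations and a bounded $s$-smooth link, that it does. What counts is the overlap of the CMS with its own time shifts. We find the threshold for the parametric rate for every set $A$ of lags and every $d\le|A|$, provided that $p\ge2\max A$. For $s=2$, for example, the parametric rate fails near the span of ten consecutive lags, while the lags $1,2,4,8,\ldots$ allow efficient estimation however many there are. To our knowledge this dependence has not been noticed before.

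The reason is as follows. A fine oscillation of the link cannot be learned, and it acts as noise. If the indices at times $t-k$ and $t$ share $r$ linear forms, the same noise can enter twice. It then imitates a moving-average term, and hence a lag that is not in the model. This defeats root-$n$ estimation when $r>4s$. In the other direction, the design is generated by the link, so the bias of the MAVE estimating equation is a power series in the error of the link. Its terms can be estimated at a cost that depends only on the overlaps.

Several ideas are borrowed. The constant $4s$ comes from quadratic functionals (Bickel and Ritov (1988); Birgé and Massart (1995)). Estimating a bias by multiresolution $U$-statistics follows Kerkyacharian and Picard (1996) and Robins et al. (2008). Rough means that imitate noise appear, for independent data, in Wang et al. (2008), Robins et al. (2009), and Shen et al. (2020).

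Section 2 defines the overlaps and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Methodology

### 2.1. The model and its overlaps

We observe $(X_t,Y_t)$, $t=1,\ldots,n$, from
$$Y_t=m(X_t)+\sigma\epsilon_t,\qquad m(x)=g(B_0^Tx),\tag{2.1}$$
where $B_0\in\mathbb R^{p\times d}$, $B_0^TB_0=I_d$, and $d<p$. The dimensions are fixed and known, while $B_0$, $g$, and $\sigma$ are unknown. The CMS is $\mathcal S=\mathrm{span}(B_0)$. The distance between subspaces is $\|P_{\mathcal S}-P_{\mathcal S'}\|$, where $P_{\mathcal S}$ is the orthogonal projection.

Identify $v\in\mathbb R^p$ with the polynomial $\sum_jv_jL^j$ in the lag operator, and let $\mathbb R^A=\mathrm{span}\{L^j:j\in A\}$. Define
$$\rho(\mathcal S)=\sup_{T}\ \binom{|T|}{2}^{-1}\Big\{d|T|-\dim\sum_{t\in T}L^t\mathcal S\Big\},\tag{2.2}$$
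where $T$ ranges over finite sets of at least two nonnegative integers. Thus $\rho$ counts the linear relations among shifts of $\mathcal S$, per pair of shifts. For a set of lags put
$$r(A)=\max_{k\ge1}|A\cap(A+k)|,\qquad r_d(A)=\max\{r(A'):A'\subset A,\ |A'|=d\}.$$
A set with $r(A)\le1$ is called a Golomb ruler.

**Proposition 1.**

(i) *For $x>0$, the set $\{\rho\le x\}$ is open, and $\rho$ takes finitely many values above $x$.*

(ii) *If $A'$ is the set of degrees of the nonzero elements of $\mathcal S$, then $\rho(\mathcal S)\le r(A')$, with equality when $\mathcal S=\mathbb R^{A'}$. Hence the maximum of $\rho$ over $d$-dimensional subspaces of $\mathbb R^A$ is $r_d(A)$.*

(iii) *Almost every $d$-dimensional subspace of $\mathbb R^p$ has $\rho(\mathcal S)\le(d-1)^2/\{2(p-d)\}$.*

### 2.2. The MAVE equation and its bias

Suppose that we have pilot estimates $\bar m$, $\tilde\sigma$, and $\tilde{\mathcal S}$. Divide the series by $\tilde\sigma$, so that $\tilde\sigma=1$. Let $\tilde B$ and $\tilde C$ be orthonormal bases of $\tilde{\mathcal S}$ and its orthogonal complement, and put
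$$U_t=\tilde B^TX_t,\quad Z_t=\tilde C^TX_t,\quad \tilde g(u)=\bar m(\tilde Bu),\quad \tilde\epsilon_t=Y_t-\tilde g(U_t).$$
Write $\tilde E$ for expectation in the stationary *working model*, in which the $\tilde\epsilon_t$ are standard normal innovations. The MAVE score and its covariance are
$$\tilde\ell(X_t)=\{Z_t-\tilde E(Z_t|U_t)\}\otimes\nabla\tilde g(U_t),\qquad \tilde W=\tilde E(\tilde\ell\tilde\ell^T).$$
Even if $\tilde{\mathcal S}=\mathcal S$, the average of $\tilde\ell(X_t)\tilde\epsilon_t$ has the bias
$$b=E\{\tilde\ell(X_0)\psi_1(U_0)\},\qquad \psi_1(u)=m(\tilde Bu)-\tilde g(u).$$

Let $H_a$ be the monic Hermite polynomials, and define $\psi_a$ by
$$\sum_{a\ge0}\psi_a z^a/a!=\exp\{z\psi_1+z^2(\sigma^2-1)/2\}.$$
Let $M$ be the constant fixed in the Appendix, and let $T_n=\lceil\log^2n\rceil$. For any family of functions $\psi=(\psi_a)_{1\le a<M}$, set
$$\mathcal R[\psi]=\sum_{S}\ \prod_{t\in S}\ \sum_{a=1}^{M-1}\frac{\psi_a(U_t)H_a(\tilde\epsilon_t)}{a!},\tag{2.3}$$
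where $S\subset\{-T_n,\ldots,-1\}$ and $1\le|S|<M$. Then $1+\mathcal R[\psi]$ approximates the likelihood ratio of the true model to the working model.

The $\psi_a$ are not linear in the law of the data. We therefore express them through $F_a$, the Lebesgue density of the signed measure $E\{H_a(\tilde\epsilon_0);U_0\in du\}$. Let $\tilde f_U$ be the working density of $U_0$, and let $D_a=F_a/\tilde f_U$. Starting from $\psi^{(0)}=0$, define
$$\psi_a^{(i+1)}(u)=D_a(u)-\psi_a^{(i)}(u)\,\tilde E\big(\mathcal R[\psi^{(i)}]\,\big|\,U_0=u\big),\tag{2.4}$$
$$b^*=\tilde E\big\{\tilde\ell(X_0)\,\psi_1^{(M)}(U_0)\,\mathcal R[\psi^{(M)}]\big\}.\tag{2.5}$$

Write $\varphi$ for the standard normal density in any dimension, and put $G_a=F_a/\varphi$. The Appendix shows that each coordinate of $b^*$ is a sum of integrals
$$\Lambda=E_\xi\Big\{w(\xi)\prod_{i=1}^kG_{a_i}(V_i)\Big\},\qquad k\ge2.\tag{2.6}$$
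Here $\xi$ is a standard normal vector, each $V_i$ is a standard normal $d$-vector that is linear in $\xi$, and $w$ is determined by the pilot.

### 2.3. Computation

Let $Q$ be a bounded kernel on $[-1,1]^d$ with integral one and vanishing moments of orders $1,\ldots,\lceil s\rceil$. Put $Q_0=Q$ and $Q_j=2^{jd}Q(2^j\cdot)-2^{(j-1)d}Q(2^{j-1}\cdot)$. Given $k$ samples, let $\hat G^{(i)}_{a,j}(v)$ be the average of $H_a(\tilde\epsilon_t)Q_j(v-U_t)/\varphi(v)$ over the $i$th one. For $\mathbf j=(j_1,\ldots,j_k)$ put $|\mathbf j|=\sum_ij_i$ and $\tau_{\mathbf j}=n^{-\zeta}2^{s|\mathbf j|}$. We estimate (2.6) by
$$\hat\Lambda=\sum_{\mathbf j:\,\tau_{\mathbf j}\le1}E_\xi\Big\{w(\xi)\,I\big(e^{-|\xi|^2/2}\ge\tau_{\mathbf j}\big)\prod_{i=1}^k\hat G^{(i)}_{a_i,j_i}(V_i)\Big\}.\tag{2.7}$$
By Proposition 1(i), we can fix $\bar\rho\in[2s,4s)$ such that $\rho<4s$ implies $\rho\le\bar\rho$. We take $\zeta\in(1/2,\,2s/\bar\rho)$. The algorithm is as follows.

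S1. From the first $n/\log n$ observations keep every $T_n$th, and divide these into a fixed number of samples of size $N\asymp n/\log^3n$. Each use below takes a new sample.

S2. Partition $\mathbb R^p$ into cubes of side $n^{-1/(8p)}$, and average the responses in each cube that holds at least $n^{1/10}$ points. Let $\bar m$ be a regression function of the model that minimizes, to within $1/n$, the largest deviation from these averages on these cubes. Let $\tilde{\mathcal S}$ be its CMS, and let $\tilde\sigma^2$ be its mean squared residual on a new sample.

S3. Estimate $b^*$ by $\hat b$, using (2.7). Compute
$$\mathrm{vec}(\hat\vartheta^T)=\tilde W^{-1}\big\{\text{average of }\tilde\ell(X_t)\tilde\epsilon_t-\hat b\big\},$$
and replace $\tilde{\mathcal S}$ by $\mathrm{span}(\tilde B+\tilde C\hat\vartheta)$.

S4. Carry out S3 $M+1$ times. The last time, take the average of $\tilde\ell\tilde\epsilon_t$ over all $t>n/\log n+T_n$. Call the result $\hat{\mathcal S}$.

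## 3. Asymptotic Theory

### 3.1. Basic theoretical properties

Let
$$\ell_t=\{X_t-E(X_t|B_0^TX_t)\}\otimes\nabla g(B_0^TX_t),\qquad W_{g0}=E(\ell_t\ell_t^T),$$
and let $W_{g0}^+$ be the Moore–Penrose inverse. Conditions (C1)–(C3) in the Appendix require stationarity, Gaussian innovations, a link in a Hölder ball of order $s>1$, and a nondegenerate gradient.

**Theorem 1.** *Assume* (C1)–(C3). *The following hold uniformly over the laws whose CMS lies in a compact set $\mathcal K$.*

(i) *If $\rho<4s$ on $\mathcal K$, then*
$$\sqrt n\,\mathrm{vec}\{(P_{\hat{\mathcal S}}B_0-B_0)^T\}=\sigma W_{g0}^+\frac1{\sqrt n}\sum_{t=1}^n\ell_t\epsilon_t+o_P(1).\tag{3.1}$$

(ii) *If $\rho\le4s$ on $\mathcal K$ and we take $\zeta=1/2$, then $\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|=O_P(n^{-1/2+\eta})$ for every $\eta>0$.*

For a fixed law, the limit in (3.1) is $N(0,\sigma^2W_{g0}^+)$ by the martingale central limit theorem. This covariance is efficient. Indeed, $\ell_t\epsilon_t/\sigma$ is the score for $B_0$ after projecting out the scores for $g$ and $\sigma$; compare Ma and Zhu (2014).

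**Theorem 2.** *Let $r=\dim(\mathcal S\cap L^k\mathcal S)>4s$ for some $k\ge1$. Suppose that $L^k\notin\mathcal S$, or that $L^k\mathcal S\cap\mathbb R^p\not\subset\mathcal S$. Let*
$$\beta>\max\{4s/(4s+r),\,1/4\},$$
*and let the constant $\kappa$ in* (C3) *be small enough. Then there are laws $P_n$ in the model whose CMS is at distance of exact order $n^{-\beta}$ from $\mathcal S$, and mixtures $\bar P_n$ of laws in the model whose CMS is $\mathcal S$, such that $\|P_n-\bar P_n\|_{TV}\to0$.*

Since $r>4s$, we can take $\beta<1/2$.

Say that *the parametric rate is attainable near* $\mathcal S$ if, whatever the constants in (C1)–(C3), some estimator has error $O_P(n^{-1/2+\eta})$ for every $\eta>0$, uniformly over the laws whose CMS lies in some neighborhood of $\mathcal S$. The two theorems meet on every set of lags.

**Corollary 1.** *Let $d\le|A|$ and $p\ge2\max A$. The parametric rate is attainable near every $d$-dimensional subspace of $\mathbb R^A$ if and only if*
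$$r_d(A)\le4s.$$
*If $r_d(A)<4s$, then, for any $p\ge\max A$, (3.1) holds uniformly over a neighborhood of the set of these subspaces.*

**Corollary 2.** *If $(d-1)^2<8s(p-d)$, then* (3.1) *holds uniformly near almost every subspace. If $2d-p-1>4s$, the parametric rate is unattainable near almost every subspace.*

**Remark 1.** Take $|A|=d$, $p\ge2\max A$, and a CMS near $\mathbb R^A$. If $r(A)<4s$, thresholding the rows of $P_{\hat{\mathcal S}}$ detects a further lag whose loading is of larger order than $n^{-1/2}$. If $r(A)>4s$, the laws $P_n$ can be chosen to have exactly one further lag. Its loading is $n^{-\beta}$ with $\beta<1/2$, and yet no test detects it.

### 3.2. Lag selection

Take an orthonormal basis of $\hat{\mathcal S}$, and let $J$ index $d$ of its rows with the largest absolute determinant. Parametrize nearby subspaces by the basis whose rows in $J$ form $I_d$, and stack its other rows $\theta_j$ into $\theta$. Let $\hat\theta$ represent $\hat{\mathcal S}$, and let $\hat W$ be the covariance of the score for $\theta$ in the last working model. We combine the penalty of Huang et al. (2009) and Wang, Xu, and Zhu (2013) with the quadratic approximation of Wang and Leng (2007). For $\gamma\in(0,1)$, let $\check\theta$ minimize
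$$\frac n2(\theta-\hat\theta)^T\hat W(\theta-\hat\theta)+\lambda_n\sum_{j\notin J}\|\theta_j\|_1^\gamma.\tag{3.2}$$

**Theorem 3.** *Fix a law satisfying* (C1)–(C3) *and $\rho(\mathcal S)<4s$, and let $A$ index the nonzero rows of $B_0$. Suppose that $\lambda_nn^{-1/2}\to0$ and $\lambda_nn^{-\gamma/2}\to\infty$. With probability tending to one, the basis given by $\check\theta$ has nonzero rows exactly in $A$. Its span satisfies* (3.1) *with $X_t$ and $B_0$ restricted to the rows in $A$.*

## 4. Examples

**Example 1.** The set $A=\{1,2,4,\ldots,2^{q-1}\}$ is a Golomb ruler. Theorems 1(i) and 3 apply to every subspace of $\mathbb R^A$, for every $d\le q$ and every $s>1$. In contrast, $q$ consecutive lags have $r_d(A)=d-1$.

**Example 2.** Let the indices be the averages of the last $1,2,4,\ldots,2^{d-1}$ observations. All lags up to $2^{d-1}$ are now relevant, but the degrees form a Golomb ruler. Hence $\rho\le1$, and estimation is efficient for every $d$.

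**Example 3.** Take $q\ge2$ recent lags and $q$ seasonal lags, $A=\{1,\ldots,q\}\cup\{l,2l,\ldots,ql\}$, with period $l>2q$. Let $d=2q$ and $p\ge2ql$. Differences between the two groups occur once each, so $r(A)=q-1$. The parametric rate is attainable near $\mathbb R^A$ exactly when $q\le4s+1$.

**Example 4.** Let $s=4$, the number of derivatives assumed by Wang, Xu, and Zhu (2013), and let $p=100$. Corollary 2 gives efficient estimation near almost every subspace for all $d\le43$.

## 5. Concluding Remarks

For Gaussian innovations and enough candidate lags, we have found the threshold for the parametric rate on every set of lags. For an individual subspace not spanned by lags, a gap can remain between $\max_k\dim(\mathcal S\cap L^k\mathcal S)$ and $\rho(\mathcal S)$, and we have not closed it. We do not know whether efficiency is possible when $\rho=4s$. The upper bounds use the Gaussian law and a known $s$. Our estimator shows what is attainable and is not meant for routine use, and we make no claim that MAVE itself reaches the threshold.

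## Appendix

**Regularity Conditions.** The constants $s>1$, $K>1$, and $\kappa>0$ are fixed and known.

(C1) The series is stationary, $\epsilon_t$ is standard normal and independent of the past, and $K^{-1}\le\sigma\le K$.

(C2) The Hölder norm $\|g\|_{C^s(\mathbb R^d)}$, which includes the supremum norm and is taken to be rotation invariant, is at most $K$.

(C3) $\int_{|u|\le1}\nabla g(u)\nabla g(u)^Tdu\ge\kappa I_d$.

**Proof of Proposition 1.** (i) The ratio in (2.2) is at most $2d/(|T|-1)$. It does not change if $T$ is translated, or if a gap longer than $p$ is shortened to $p$. So only finitely many sets $T$ matter above the level $x$, and the claim follows from lower semicontinuity of rank.

(ii) We have $|A'|=d$. The space $\sum_tL^t\mathcal S$ contains polynomials of every degree in $\bigcup_t(A'+t)$. By Bonferroni's inequality, this union has at least $d|T|-\binom{|T|}2r(A')$ elements. For $\mathcal S=\mathbb R^{A'}$, a set $T=\{0,k\}$ gives equality.

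(iii) Let $|T|=l$. The matrix with entries $\binom ti$, for $t\in T$ and $0\le i<l$, is nonsingular. Hence $\mathrm{span}\{L^t:t\in T\}$ contains polynomials that vanish at $L=1$ to each order $0,\ldots,l-1$. Choose $\mathcal S$ to contain $L(L-1)^{\min(il,\,p-1)}$ for $0\le i<d$. The products then vanish to every order below $\min(ld,p+l-1)$.

So $\dim\sum_tL^t\mathcal S\ge\min(ld,p+l-1)$ for one $\mathcal S$. Since this is the nonvanishing of a minor, it holds for almost every $\mathcal S$. With $x=l-1$, the ratio in (2.2) is then at most $2\{x(d-1)-(p-d)\}_+/x^2\le(d-1)^2/\{2(p-d)\}$. ∎

**Lemma 1.** *Consider a chain whose transition densities, which may vary with time, lie between functions $\underline q$ and $\overline q$. Given the past before them, any $j$ of its values have a joint density between $\prod_{i\le j}\underline q(y_i)$ and $\prod_{i\le j}\overline q(y_i)$.*

**Proof.** In the joint density of all values, bound the $j$ factors in question. Then integrate out the other variables, the latest first. ∎

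Applied to $p$ consecutive values, Lemma 1 gives Doeblin's condition for (2.1), uniformly over the model. The chain $X_t$ thus converges geometrically in total variation, uniformly in its starting point, and $\mathrm{var}\{\sum_{t\le n}h(X_t)\}\le CnEh^2$. Up to an error $o(1)$ in total variation, the samples in S1 are i.i.d., independent of each other, and independent of the stretch used in S4. We treat them as such.

**Proof of Theorem 1.** There are five steps. Step I treats the pilot, Step II expands the bias, Step III describes the terms of the expansion, Step IV estimates them, and Step V iterates. All bounds are uniform over the laws considered.

*Step I.* Let $\mathcal B=\{x:|x|^2\le\frac32\sigma^2\log n\}$. By Lemma 1, $P(X_0\notin\mathcal B)\le n^{-3/4+o(1)}$, and each cube of S2 that meets $\mathcal B$ has probability at least $n^{-7/8-o(1)}$. With probability tending to one, all these cubes hold at least $n^{1/10}$ points, and every average in S2 is within $n^{-1/20}\log n+Cn^{-1/(8p)}$ of $m$ on its cube.

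It follows that $\bar m-m$ is polynomially small on $\mathcal B$. So is its gradient, by interpolation between the supremum norm and $C^s$. Since $\nabla\bar m\in\tilde{\mathcal S}$, (C3) shows that $\|P_{\tilde{\mathcal S}}-P_{\mathcal S}\|$ is polynomially small. The same holds for $\tilde\sigma^2-\sigma^2$.

Let $\alpha_0\in(0,1/4)$, depending only on $p$ and $s$, be such that all four errors are at most $n^{-\alpha_0}$ with probability tending to one. Put $c=\alpha_0\min(1,s-1)/2$ and $M=\lceil1/c\rceil+1$. Rescaling by $\tilde\sigma$ changes only constants, and afterwards $|\sigma^2-1|\le Cn^{-2c}$.

In Steps II–IV we condition on the pilot and assume that
$$\mathcal S=\mathrm{span}(\tilde B+\tilde C\vartheta),\qquad|\vartheta|\le Cn^{-\alpha},\qquad\alpha_0\le\alpha\le1/2.\tag{A.1}$$

Write $\mathcal E(x)$ for any function of the form $C\exp(C|x|+Cn^{-c}|x|^2)$. By Lemma 1, the density of a bounded number of the $Y_t$ lies between $\varphi/\mathcal E$ and $\varphi\mathcal E$. This holds in the true model, in the working model, and in any chain that switches between them.

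Write $\chi\prec n^{-x}$, or $\chi=O_\prec(n^{-x})$, if for all $q\ge1$ and $\eta>0$,
$$E|\chi|^q\le n^\eta(n^{-xq}+n^{-3/4})\quad\text{for large }n.$$
The inequalities of Hölder, Jensen, and Minkowski give the following rules.

- Exponents add under multiplication, and $\mathcal E\prec1$.
- The relation is preserved by conditional expectation and by sums of $n^{o(1)}$ terms.
- For a function of boundedly many $Y_t$, the relation is the same under all the laws above and under white noise.
- If $\chi\prec1$ and $E|\chi|\le n^{-3/4+o(1)}$, then $\chi\prec n^{-1}$.

By the bounds on $\mathcal B$, we have $\nabla\psi_1(U_t)\prec n^{-c}$ and $\psi_a(U_t)\prec n^{-c}$ for $a\ge1$. By (A.1), $m(X_t)=m\{\tilde B(U_t+\vartheta^TZ_t)\}$. Hence $\Delta_t=m(X_t)-\tilde g(U_t)$ satisfies
$$\Delta_t=\psi_1(U_t)+\{Z_t\otimes\nabla\tilde g(U_t)\}^T\mathrm{vec}(\vartheta^T)+O_\prec(n^{-\alpha-c}).\tag{A.2}$$

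*Step II.* Let $1+\delta_t$ be the ratio of the true to the working transition density at time $t$. Let $\mu_a(X_t)=E\{H_a(\tilde\epsilon_t)|X_t\}$. This is the polynomial defining $\psi_a$, with $\Delta_t$ in place of $\psi_1$, so $\mu_a(X_t)=\psi_a(U_t)+O_\prec(n^{-\alpha})$.

Consider the ratio of the density of $N\{z\Delta_t,1+z^2(\sigma^2-1)\}$ to $\varphi$, evaluated at $\tilde\epsilon_t$. Its $a$th derivative at $z=0$ is $\mu_aH_a$. Its $M$th derivative on $[0,1]$ is at most $(|\Delta_t|+|\sigma^2-1|^{1/2})^M\mathcal E$. Taylor's formula therefore gives
$$\delta_t=\sum_{a=1}^{M-1}\psi_a(U_t)H_a(\tilde\epsilon_t)/a!+O_\prec(n^{-\alpha}),\qquad\delta_t\prec n^{-c}.$$

Let $f$ and $\tilde f$ be the true and working densities of $X_0$, and let $R=f/\tilde f$. Start from $\tilde f$ at time $-T_n$ and follow the true transitions. Geometric convergence shows that
$$R(X_0)=\tilde E\Big\{\prod_{t=-T_n}^{-1}(1+\delta_t)\,\Big|\,X_0\Big\}$$
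up to an $L^1$ error $O(n^{-1})$. Write $\delta_S=\prod_{t\in S}\delta_t$. Grouping subsets by their $M$ latest elements gives
$$\prod_t(1+\delta_t)=\sum_{|S|<M}\delta_S+\sum_{|S|=M}\delta_S\prod_{t<\min S}(1+\delta_t).$$
The $L^1$ norm of a term in the last sum is the mean of $|\delta_S|$ in a switching chain. It is at most $n^{-3/4+o(1)}$, because $cM\ge1$. The rules for $\prec$ now give
$$R(X_0)=1+\tilde E(\mathcal R[\psi]\,|\,X_0)+O_\prec(n^{-\alpha}),\qquad R-1\prec n^{-c}.\tag{A.3}$$

Since $D_a(U_0)=\tilde E(\mu_aR|U_0)$, it follows that
$$\psi_a(U_0)=D_a(U_0)-\psi_a(U_0)\tilde E(\mathcal R[\psi]\,|\,U_0)+O_\prec(n^{-\alpha}),\qquad D_a\prec n^{-c}.$$
Subtract (2.4) from this. As $\mathcal R$ has no constant term, induction on $i$ gives
$$\psi_a^{(i)}\prec n^{-c},\qquad\psi_a^{(i)}-\psi_a\prec n^{-\min\{\alpha,(i+1)c\}}.$$
Finally, $\tilde E(\tilde\ell|U_0)=0$, so $b=\tilde E\{\tilde\ell\psi_1(R-1)\}$. Both $\psi_1$ and $R-1$ are $O_\prec(n^{-c})$, and (2.5) replaces each with an error $O_\prec(n^{-\alpha})$. Therefore
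$$|b-b^*|\le n^{-\alpha-c+o(1)}.\tag{A.4}$$

*Step III.* A *configuration* is a finite family $(V_i)$ of standard normal $d$-vectors that are linear in one standard normal vector $\xi$. The basic configurations are the families $(U_t)_{t\in S}$ when the $Y_t$ are white noise. Two configurations are *glued* by identifying one member of each, and making the underlying vectors conditionally independent given that member. We consider only configurations obtained from basic ones by gluing.

Call a function a *term* if it has the form
$$u\mapsto E_\xi\Big\{w(\xi)\prod_iG_{a_i}(V_i)\,\Big|\,V_1=u\Big\},\qquad|w|\le\mathcal E,$$
with one factor for each member. The function $D_a=G_a\varphi/\tilde f_U$ is a term with one member. If $h_0$ and $h_t$, $t\in S$, are terms and $0\notin S$, then so is
$$h_0(u)\,\tilde E\Big\{\prod_{t\in S}h_t(U_t)H_{a_t}(\tilde\epsilon_t)\,\Big|\,U_0=u\Big\}.$$
To see this, pass to white noise and absorb the density ratios and Hermite factors into $w$. Then glue the first member of the configuration of $h_t$ to $U_t$, for each $t\in S\cup\{0\}$. By induction, (2.5) is a sum of $n^{o(1)}$ integrals (2.6), with $k$ and $\dim\xi$ bounded.

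For a subfamily $I$, let $\mathrm{def}(I)=d|I|-\mathrm{rank}\,\mathrm{cov}(V_i:i\in I)$. We claim that
$$\mathrm{def}(I)\le\rho(\tilde{\mathcal S})\binom{|I|}2.\tag{A.5}$$
For basic configurations this is (2.2). Suppose that two configurations satisfy (A.5) and are glued at $V_0$. Let $I_1$ consist of the members of $I$ in the first, and let $I_2=I\setminus I_1$. We may assume that both are nonempty.

By conditional independence, the linear spans of the two configurations meet only in the span of the coordinates of $V_0$. Adding $I_2$ to $I_1$ thus raises the rank by at least $\mathrm{rank}(I_2\cup\{0\})-d$. Hence
$$\mathrm{def}(I)\le\mathrm{def}(I_1)+\mathrm{def}(I_2\cup\{0\}),$$
and (A.5) follows from $\binom x2+\binom{y+1}2\le\binom{x+y}2$ for $x\ge1$.

In case (ii) of the theorem, put $\bar\rho=4s$. Take any ordered subfamily $V_1,\ldots,V_l$. We can select some of its scalar coordinates so that:

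(a) the determinant of their covariance matrix is bounded away from zero;

(b) if $\nu_i$ coordinates of $V_i$ are not selected, then $\nu_1+\cdots+\nu_i\le\bar\rho\binom i2$ for every $i$.

When $\tilde{\mathcal S}\in\mathcal K$, select a basis greedily in the given order and use (A.5). The determinant stays positive near that $\tilde B$. Under white noise $U_t$ and $U_{t'}$ are independent for $|t-t'|\ge p$, so the covariance matrices that occur are finitely many continuous functions of $\tilde B$. Compactness makes (a) uniform over a neighborhood of $\mathcal K$.

*Step IV.* The density $f$ is a mixture, over the preceding $p$ values, of products of $p$ transition densities. By (C2), its $C^s$ norm on a ball of fixed radius about $x$ is at most $\mathcal E(x)\varphi(x)$. Integrating $\mu_af$ over $Z_0$ gives the same bound for $F_a$. Thus $G_{a,j}=(Q_j*F_a)/\varphi$ satisfies
$$E\hat G^{(i)}_{a,j}=G_{a,j},\qquad\sum_jG_{a,j}=G_a,\qquad|G_{a,j}|\le2^{-js}\mathcal E.$$

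We first bound the bias of (2.7). The indices with $\tau_{\mathbf j}>1$ contribute at most $n^{-\zeta+o(1)}$. For any other index, $P(e^{-|\xi|^2/2}<\tau_{\mathbf j})\le n^{o(1)}\tau_{\mathbf j}$, so the indicator removes at most $n^{o(1)}2^{-s|\mathbf j|}\tau_{\mathbf j}=n^{-\zeta+o(1)}$. Hence $|E\hat\Lambda-\Lambda|\le n^{-\zeta+o(1)}$.

Next fix $\mathbf j$. Write $\tau=\tau_{\mathbf j}$, and let $\mathbf 1$ denote the indicator in (2.7). Where $\mathbf 1=1$, we have $\mathcal E(\xi)=n^{o(1)}$ and $\varphi(V_i)\ge\tau/C$. The summand of (2.7) is a $k$-sample $U$-statistic. By Hoeffding's decomposition its variance is at most $\sum_{I\ne\emptyset}N^{-|I|}Eh_I^2$, where
$$h_I=\prod_{i\in I}H_{a_i}(\tilde\epsilon^{(i)})\ E_\xi\Big\{w\mathbf 1\prod_{i\in I}\frac{Q_{j_i}(V_i-U^{(i)})}{\varphi(V_i)}\prod_{i\notin I}G_{a_i,j_i}(V_i)\Big\}$$
and the pairs $(\tilde\epsilon^{(i)},U^{(i)})$ come from independent observations.

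Suppose that $|I|=1$, say $I=\{1\}$. A bounded shift changes $\varphi$ by a factor at most $\mathcal E$, and $\int|Q_j|\le C$. So convolution with $Q_j$ preserves $\prec$, and $G_{a,j}\prec n^{-c}$. Since $k\ge2$, the function
$$\omega(v)=E_\xi\Big(w\mathbf 1\prod_{i\ge2}G_{a_i,j_i}(V_i)\,\Big|\,V_1=v\Big)$$
is $O_\prec(n^{-c})$. So is $h_I=H_{a_1}(\tilde\epsilon^{(1)})\int Q_{j_1}(v-U^{(1)})\omega(v)dv$. This part of the variance is at most $n^{-1-2c+o(1)}$.

Suppose that $|I|=l\ge2$. Relabel so that $I=\{1,\ldots,l\}$ and $j_1\ge\cdots\ge j_l$, and put
$$\Gamma(u_1,\ldots,u_l)=E_\xi\Big\{\mathbf 1\prod_{i\le l}\frac{|Q_{j_i}(V_i-u_i)|}{\varphi(V_i)}\Big\}.$$
Since $E\{H_a(\tilde\epsilon_t)^2|X_t\}\le C$, we have $Eh_I^2\le n^{o(1)}\sup\Gamma\cdot E\Gamma(U^{(1)},\ldots,U^{(l)})$. The last expectation is bounded, because $E|Q_j(v-U_0)|\le\mathcal E(v)\varphi(v)$.

By (b), all coordinates of $V_1$ are selected. By (a), the selected coordinates have a joint density at most $C\varphi(v_1)$. Use $|Q_j(v)|\le C2^{jd}I(\|v\|_\infty\le2^{1-j})$, drop the constraints on the unselected coordinates, and integrate. This gives
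$$\sup\Gamma\le C\tau^{-(l-1)}2^{\sum_ij_i\nu_i}.$$
Summation by parts with (b), followed by Chebyshev's sum inequality, gives
$$\sum_{i\le l}j_i\nu_i\le\bar\rho\sum_{i\le l}(i-1)j_i\le\frac{\bar\rho(l-1)|\mathbf j|}2.$$
As $\bar\rho\ge2s$ and $2^{s|\mathbf j|}\le n^\zeta$,
$$N^{-l}Eh_I^2\le n^{-1+o(1)}\Big(\frac{2^{\bar\rho|\mathbf j|/2}}{n\tau}\Big)^{l-1}\le n^{-1+o(1)}\big(n^{\zeta\bar\rho/(2s)-1}\big)^{l-1}.$$

There are $n^{o(1)}$ indices and integrals in all. We conclude that
$$E|\hat b-b^*|^2\le n^{-1-2\eta_0+o(1)},\tag{A.6}$$
where $\eta_0>0$ in case (i) and $\eta_0=0$ in case (ii).

*Step V.* By Lemma 1, the working covariance of $Z_0$ given $U_0=u$ is bounded below for bounded $u$. With (C3), this makes $\tilde W$ uniformly positive definite. By (A.2) and (A.3),
$$E(\tilde\ell\Delta_0)=b+\tilde W\mathrm{vec}(\vartheta^T)+O(n^{-\alpha-c+o(1)}).$$
The average of $\tilde\ell\Delta_t$ differs from its mean by $O_P(n^{-1/2-c+o(1)})$. Since $\tilde\epsilon_t=\Delta_t+\sigma\epsilon_t$, (A.4) and (A.6) yield
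$$\mathrm{vec}\{(\hat\vartheta-\vartheta)^T\}=\sigma\tilde W^{-1}\{\text{average of }\tilde\ell\epsilon_t\}+O_P\big\{n^{o(1)}(n^{-\alpha-c}+n^{-1/2-\eta_0})\big\}.\tag{A.7}$$
For any $\eta>0$, one update thus improves $\alpha$ in (A.1) to $\min(\alpha+c/2,\,1/2-\eta)$, with probability tending to one. After $M$ updates, $\alpha$ may be taken arbitrarily close to $1/2$. This proves (ii).

In case (i), the remainder of (A.7) in the last update is $o_P(n^{-1/2})$. Statement (3.1) does not depend on the basis of $\mathcal S$. So take $B_0$, and an orthonormal basis $C_0$ of $\mathcal S^\perp$, within $o(1)$ of $\tilde B$ and $\tilde C$.

The densities $f$ and $\tilde f$ are equicontinuous, and they are close in $L^1$ by (A.3). Hence they are locally uniformly close. With the bounds of Lemma 1, this gives
$$E|\tilde\ell(X_t)-(C_0\otimes I_d)^T\ell_t|^2\to0,\qquad\tilde W-(C_0\otimes I_d)^TW_{g0}(C_0\otimes I_d)\to0.$$
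These replacements change the martingale average in (A.7) by $o_P(n^{-1/2})$, as does restoring the $o(n)$ omitted terms. Finally, $\ell_t$ lies in the range of $C_0\otimes I_d$, and
$$P_{\hat{\mathcal S}}B_0-B_0=C_0(\hat\vartheta-\vartheta)+o_P(|\hat\vartheta-\vartheta|).$$
This proves (3.1). ∎

**Proof of Theorem 2.** Step I constructs the laws, and Step II compares them. Here $U_t=B_0^TX_t$ for an orthonormal basis $B_0$ of $\mathcal S$.

*Step I.* Let $v_1,\ldots,v_r$ be a basis of $\{v\in\mathcal S:L^kv\in\mathcal S\}$, and let $W_t=(v_i^TX_t)_{i\le r}$. Then $W_t=\Pi U_t$ and $W_{t-k}=\Pi'U_t$ for linear maps $\Pi\ne\Pi'$. Note that $k<p$. We choose $v\in\mathbb R^p\setminus\mathcal S$ and functions $l_1,l_2$ as follows.

*Case 1: $L^k\notin\mathcal S$.* Take $v=L^k$ and $l_1=l_2=1$.

*Case 2: $L^k\in\mathcal S$.* Take $v\in L^k\mathcal S\cap\mathbb R^p$ outside $\mathcal S$. Define linear forms by $l_1(U_{t-k})=v^TX_t$ and $l_2(U_t)=Y_{t-k}$.

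In both cases,
$$l_1(U_{t-k})Y_{t-k}=l_2(U_t)\,v^TX_t.$$

Choose a closed ball $O$ inside the unit ball such that $\Pi O\cap\Pi'O=\emptyset$ and $l_2\ne0$ on $O$. Let $g_0\ne0$ be smooth and supported in the interior of $O$, with $\|g_0\|_{C^s}\le K/2$. It satisfies (C3) with $2\kappa$ in place of $\kappa$, if $\kappa$ is small. Let $\chi_0$ be smooth with compact support, equal to 1 on $\Pi'O$ and to 0 on $\Pi O$. Put
$$w_1(u)=\frac{\chi_0(\Pi u)l_1(u)}{\log^2n},\qquad w_2(u)=\frac{\partial_1g_0(u)}{l_2(u)\log n},\qquad\varepsilon_t=Y_t-g_0(U_t),$$
with $w_2=0$ off $O$. Then $w_1w_2=0$. If $U_t\in O$, then $\Pi U_{t-k}\in\Pi'O$, so $U_{t-k}\notin O$ and $\varepsilon_{t-k}=Y_{t-k}$. Hence, for every $t$,
$$w_2(U_t)w_1(U_{t-k})\varepsilon_{t-k}=\partial_1g_0(U_t)\,v^TX_t/\log^3n.\tag{A.8}$$

Let $\delta=n^{-\beta}$, $a^2=\delta\log^3n$, and $h=n^{-2/(4s+r)}$. Our assumptions make each of
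$$ah^{-s},\qquad nh^r,\qquad n^2h^ra^4,\qquad na^8\tag{A.9}$$
polynomially small.

Let $e_1$ be the first coordinate vector of $\mathbb R^d$. Let $P_n$ have $\sigma=1$ and regression function $g_0\{B_0^Tx+\delta(v^Tx)e_1\}$. It belongs to the model for large $n$, and its CMS is at distance of exact order $\delta$ from $\mathcal S$.

For the mixture, take a smooth, compactly supported $\chi$ with $\sum_{j\in\mathbb Z^r}\chi(\cdot-j)^2=1$. For $i=0,1$, let $\xi_i(w)=\sum_j\omega_{ij}\chi(w/h-j)$, with independent standard normal $\omega_{ij}$. For $|u|\le2p\log n$ put
$$\Xi(u)=w_1(u)\xi_1(\Pi u)+w_2(u)\xi_1(\Pi'u)+\{1-w_1(u)^2-w_2(u)^2\}^{1/2}\xi_0(\Pi u).$$
This Gaussian field has variance one. Cut it off smoothly between $|u|=p\log n$ and $|u|=2p\log n$. Use the basis $B_0$, the link $g_0+a\Xi$, and $\sigma^2=1-a^2$.

With probability tending to one, all the $\omega_{ij}$ involved are at most $\log n$ in absolute value. On that event $\|a\Xi\|_{C^s}\le ah^{-s}n^{o(1)}\to0$, so the law belongs to the model and has CMS $\mathcal S$. Let $\bar P_n$ be the mixture conditioned on that event.

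Let $\pi,\pi'$ be the stationary laws, and $\mathsf P,\mathsf P'$ the kernels, of $P_n$ and of one component of $\bar P_n$. The identity $\pi-\pi'=\sum_{j\ge0}\pi(\mathsf P-\mathsf P')\mathsf P'^j$ and Doeblin's condition give $\|\pi-\pi'\|_{TV}\to0$, uniformly over the components. At a cost $o(1)$, we may therefore start every component from $\pi$ and then remove the conditioning.

*Step II.* We work under $P_n$, with times in $[1-k,n]$. Say that two distinct times *collide* if $|W_t-W_{t'}|\le C_1h$, where $C_1$ is the diameter of the support of $\chi$.

The coordinates of $W_t-W_{t'}$ are $r$ linearly independent forms in at most $2p$ observations, and only finitely many patterns of coefficients occur. By Lemma 1, a collision has probability at most $Ch^r$. Call $t$ *clean* if $t>k$ and neither $t$ nor $t-k$ collides with another time. Then $O_P(1+n^2h^r)$ times are not clean.

Given the observations before time $t-p$, the vector $W_t$ falls in a given cube of side $h$ with probability at most $Ch^r$. Along one residue class modulo $p$, that cube therefore receives at least $\log n$ visits with probability at most $(Cnh^r)^{\log n}$. By a union bound, with probability tending to one, all $|Y_t|\le\log n$ and each time collides with at most $C\log n$ others. We restrict attention to this event.

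Let $\Gamma_{tt'}$ be the prior covariance of $\Xi(U_t)$ and $\Xi(U_{t'})$ for $t\ne t'$, and let $\Gamma_{tt}=0$. The entries are at most one in absolute value, and each row has $O(\log n)$ nonzero entries. If $t$ is clean, then among $t'<t$ the only possible nonzero entry is
$$\Gamma_{t,t-k}=w_2(U_t)w_1(U_{t-k}).$$

Under the mixture, the law of $\varepsilon_t$ given the past is that of Gaussian process regression. It is normal, with mean and variance
$$a^2\gamma_t^T(I+a^2\Gamma_{<t})^{-1}\varepsilon_{<t}\quad\text{and}\quad1-a^4\gamma_t^T(I+a^2\Gamma_{<t})^{-1}\gamma_t.$$
Here $\gamma_t=(\Gamma_{tt'})_{t'<t}$, and the subscript $<t$ restricts to earlier times. A Neumann series in the maximum row-sum norm shows that the mean is $a^2\gamma_t^T\varepsilon_{<t}+O(a^4n^{o(1)})$, and that the variance is $1+O(a^4n^{o(1)})$.

Under $P_n$ the variance is one, and the mean is $\delta\,\partial_1g_0(U_t)v^TX_t+O(\delta^2\log^2n)$. By (A.8), the two means differ by $O(a^4n^{o(1)})$ at clean times. At other times they differ by $O(a^2n^{o(1)})$. The conditional chi-square divergences $\chi_t^2$ of the mixture from $P_n$ thus satisfy
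$$\sum_t\chi_t^2=O_P\big[n^{o(1)}\{na^8+(1+n^2h^r)a^4\}\big]=o_P(1),$$
by (A.9).

Stop the likelihood ratio just before the predictable sum $\sum\chi_t^2$ exceeds $\eta$. The stopped ratio has mean one and second moment at most $e^\eta$. It equals the full ratio with probability tending to one. Since $\eta$ is arbitrary, the likelihood ratio tends to one in probability, and $\|P_n-\bar P_n\|_{TV}\to0$. ∎

**Proof of Corollaries 1 and 2.** The positive statements follow from Proposition 1 and Theorem 1.

If $r_d(A)>4s$, choose $A'\subset A$ and $k$ with $|A'|=d$ and $|A'\cap(A'+k)|>4s$. Then $k<\max A'$, so $L^{k+\max A'}$ lies in $\mathbb R^p$ and in $L^k\mathbb R^{A'}$, but not in $\mathbb R^{A'}$. Theorem 2 applies to $\mathbb R^{A'}$. In either case of its proof, $v$ can be taken to be a single lag, as stated in Remark 1.

Finally, $\mathcal S$ and $L\mathcal S$ lie in a space of dimension $p+1$, so they meet in dimension at least $2d-p-1$. Almost every $\mathcal S$ omits $L$, and Theorem 2 then applies with $k=1$. ∎

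**Proof of Theorem 3.** With probability tending to one, the rows of $B_0$ in $J$ are linearly independent, so $J\subset A$. There are finitely many such sets $J$, and we fix one. Let $\theta_0$ represent $\mathcal S$.

To first order, (3.1) is the least squares fit of $\sigma\epsilon_t$ on the span of the coordinates of $\ell_t$. This span does not depend on the parametrization. Hence
$$\sqrt n(\hat\theta-\theta_0)=\sigma W^{-1}n^{-1/2}\sum_t\ell_t'\epsilon_t+o_P(1),$$
where $\ell_t'$ is the score for $\theta$ and $W$ is its covariance. Also $\hat W\to W$ in probability, by Step V of the proof of Theorem 1.

Comparing (3.2) at $\check\theta$ and at $\theta_0$ shows that $\check\theta$ is consistent. Near $\theta_0$ the penalty on the nonzero rows is Lipschitz, and the rest of the penalty is nonnegative. So $n|\check\theta-\theta_0|^2\le O_P(1)+O_P(\lambda_n)|\check\theta-\theta_0|$, which gives $\check\theta-\theta_0=O_P(n^{-1/2})$.

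Suppose that a row $j\notin A$ has $x=\|\check\theta_j\|_1>0$. Setting it to zero raises the quadratic part by $O_P(1)\sqrt nx$, and lowers the penalty by $\lambda_nn^{-\gamma/2}(\sqrt nx)^\gamma$. Since $\sqrt nx=O_P(1)$, this contradicts minimality with probability tending to one.

On the rows in $A\setminus J$, optimality gives $\sqrt n\{\hat W(\check\theta-\hat\theta)\}_A=O_P(\lambda_nn^{-1/2})=o_P(1)$. Therefore
$$\sqrt n(\check\theta-\theta_0)_A=\sigma W_{AA}^{-1}n^{-1/2}\sum_t\ell'_{t,A}\epsilon_t+o_P(1).$$
This is (3.1) for the lags in $A$. ∎

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381-393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11-29.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30**, 455-474.

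Dalalyan, A. S., Juditsky, A. and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.* **9**, 1647-1678.

Donkers, B. and Schafgans, M. (2008). Specification and estimation of semiparametric multiple-index models. *Econometric Theory* **24**, 1584-1606.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* **29**, 1537-1566.

Huang, J., Ma, S., Xie, H. and Zhang, C. (2009). A group bridge approach for variable selection. *Biometrika* **96**, 339-355.

Ichimura, H. and Lee, L.-F. (1991). Semiparametric least squares estimation of multiple index models: single equation estimation. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, 3-49. Cambridge University Press.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485-507.

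Ma, Y. and Zhu, L. (2014). On estimation efficiency of the central mean subspace. *J. Roy. Statist. Soc. Ser. B* **76**, 885-901.

Park, J.-H., Sriram, T. N. and Yin, X. (2009). Central mean subspace in time series. *J. Comput. Graph. Statist.* **18**, 717-730.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Samadi, S. Y. and De Alwis, T. P. (2023). Fourier methods for sufficient dimension reduction in time series. arXiv:2312.02110.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Tschernig, R. and Yang, L. (2000). Nonparametric lag selection for time series. *J. Time Ser. Anal.* **21**, 457-487.

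Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.* **102**, 1039-1048.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Wang, T., Xu, P. and Zhu, L. (2013). Penalized minimum average variance estimation. *Statist. Sinica* **23**, 543-569.

Xia, Y., Tong, H., Li, W. K. and Zhu, L. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. Ser. B* **64**, 363-410.
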